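\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A Short Stability Proof for Leader-based Coordination Control via Fuzzy Adaptive Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the stability theorem of Zhang, Zhang, Yang and Luo on leader-based consensus via fuzzy adaptive dynamic programming. As in their analysis, each value function satisfies its Lyapunov equation along the closed loop, and the regressor, the ideal weights and the approximation residuals are bounded. We observe that these hypotheses already bound the running cost. The consensus error and the weight error can then be treated separately, with no composite Lyapunov function and no estimate of the agent dynamics. The consensus error tends to zero, and the weight and control errors are uniformly ultimately bounded (UUB). The original weight bound is recovered in the original gain range, both under the pointwise excitation inequality that defines it and under standard persistent excitation. For Lipschitz drifts, however, permanent excitation conflicts with the exact Lyapunov equation. We therefore also prove UUB, with different bounds, under persistent excitation without that equation.
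\end{abstract}

\begin{IEEEkeywords}
Consensus problem, Multi-agent differential game, Fuzzy adaptive dynamic programming, Uniform ultimate boundedness, Persistent excitation.
\end{IEEEkeywords}

\section{Introduction}
The consensus problem asks a network of agents to agree by exchanging local information \cite{Saber}. When each agent also minimizes its own cost, the problem becomes a differential game on a graph, whose equilibria are described by coupled Hamilton--Jacobi (HJ) equations \cite{VLH}. These equations can rarely be solved explicitly. Adaptive dynamic programming (ADP) replaces each value function by a parameterized critic and tunes it online \cite{VL}.

In \cite{ZZYL}, Zhang et al.\ used one generalized fuzzy hyperbolic model (GFHM) as the critic of each agent. Their main result \cite[Theorem 3]{ZZYL} states that the consensus errors and the weight errors are uniformly ultimately bounded (UUB) with explicit bounds, that the leader trajectory is cooperative UUB (CUUB), and that the controls end up close to the ideal ones. The proof differentiates a three-term Lyapunov function, expands the error dynamics over all neighbors, absorbs the cross terms by tuning a multiplier, and invokes an ultimate boundedness theorem. Composite Lyapunov functions are also used for the related actor--critic schemes in \cite{KDWD} and \cite{KKWD}; in \cite{KDWD}, one of the terms comes from a converse Lyapunov theorem. We know of no other proof of the theorem of \cite{ZZYL}.

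Our idea is to read the assumed bound on the HJ residual as a bound on the running cost. This confines the consensus error to a compact set before anything is differentiated, and the rest takes two scalar differential inequalities. The remaining tools are classical. The value function is used as a Lyapunov function, as it is for the exact optimal controls in \cite{VLH} and \cite[Theorem 1]{ZZYL}. The weights are handled by the energy identity of the gradient algorithm, whose discrete counterpart underlies the $H^\infty$ property of the least-mean-squares filter \cite{HSK}. Every fact that we need is proved below.

This paper contributes the following.
\begin{enumerate}
\item The theorem of \cite{ZZYL} is proved directly, with its stated bounds, from the Lyapunov equation and the boundedness assumptions used there. Excitation and the gain restriction are needed only for the explicit value of the weight bound.
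\item The same weight bound is obtained when the pointwise excitation inequality of \cite{ZZYL} is replaced by standard persistent excitation (PE).
\item For Lipschitz drifts, the excitation assumed in \cite{ZZYL} cannot last forever if the Lyapunov equation holds exactly. We prove a version of the theorem, with different bounds, that keeps PE and the boundedness assumptions and drops that equation.
\end{enumerate}

Section \ref{s2} fixes the terminology, and Section \ref{s3} describes the closed loop. Section \ref{s4} contains the whole proof of the main theorem. Section \ref{s5} gives the extensions under PE, and Section \ref{s6} gives an example.

\section{Preliminaries}\label{s2}
This section collects what is needed about the graph, the fuzzy model and ultimate bounds. Vector norms are Euclidean, and matrix norms are the induced ones.

\subsection{Graph Theory}
The $N$ agents communicate over a fixed, strongly connected digraph with weights $a_{ij}\ge0$ and $a_{ii}=0$. Node $i$ has the neighbor set $N_i=\{j:a_{ij}>0\}$, of size $\bar N_i$. The pinning gains $b_i\ge0$ are not all zero. Let $H=[h_{ij}]$ be the Laplacian plus the diagonal pinning matrix, so that
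\[
(Hv)_i=\sum_{j\in N_i}a_{ij}(v_i-v_j)+b_iv_i .
\]
The next fact is well known; see, for instance, \cite{DL}.

\begin{Lem}\label{L1}
$H$ is nonsingular.
\end{Lem}
\begin{IEEEproof}
Otherwise $Hv=0$ for some $v$ whose largest entry is positive. At a maximizing node $i$, all terms of $(Hv)_i$ are nonnegative. Hence $b_i=0$ and all neighbors of $i$ are maximizing. By strong connectivity every $b_i$ vanishes, a contradiction.
\end{IEEEproof}

\subsection{Generalized Fuzzy Hyperbolic Model}
For $e\in\mathbb R^n$, each entry of the generalized input $\bar e\in\mathbb R^m$ is a coordinate of $e$ minus a constant. The GFHM used in \cite{ZZYL} is $\theta^\top\tanh(\bar e)$, with $\tanh$ taken entrywise. Let $w$ be the largest number of times that one coordinate occurs in $\bar e$, and put $\Lambda=[\partial\tanh(\bar e)/\partial e]^\top$. Each column of $\Lambda$ has one nonzero entry, which lies in $(0,1]$. Thus $\Lambda\Lambda^\top$ is diagonal and $\|\Lambda\|\le\sqrt w$.

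\subsection{Ultimate Bounds}
As in \cite{ZZYL}, solutions are taken to exist for all $t\ge t_0$. We consider solutions that satisfy the hypotheses with common constants and whose initial weights lie in an arbitrary fixed bounded set.

\begin{Def}
A property holds \emph{eventually} if it holds for all $t\ge t_0+\tau$, where $\tau$ depends neither on $t_0$ nor on the solution. A signal $z$ is \emph{UUB with bound $b$} if $\|z\|\le b$ eventually. It \emph{tends to zero uniformly} if this is true for every $b>0$. The leader trajectory is \emph{CUUB} \cite{DL} if its difference from the state of each agent is UUB.
\end{Def}

\section{Consensus Error System and GFHM-based Control}\label{s3}
We recall the scheme of \cite{ZZYL}. The agents and the leader obey
\begin{equation}\label{plant}
\dot x_i=f(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f(x_0),\qquad \|g_i(x_i)\|<\beta_i,
\end{equation}
with states in $\mathbb R^n$. The local consensus error and the running cost of agent $i$ are
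\begin{align}
e_i&=\sum_{j\in N_i}a_{ij}(x_i-x_j)+b_i(x_i-x_0)=\sum_{j=1}^N h_{ij}(x_j-x_0),\label{err}\\
r_i&=e_i^\top Q_{ii}e_i+u_i^\top R_{ii}u_i+\sum_{j\in N_i}u_j^\top R_{ij}u_j.\label{cost}
\end{align}
The weighting matrices are positive definite, and we write $\lambda_i=\lambda_{\min}(Q_{ii})$.

The error $e_i$ evolves in a closed set $\Omega_i\ni0$, which may be $\mathbb R^n$ or a compact approximation region. The local value function $V_i$ is $C^1$ and positive definite there. Along the solutions it satisfies the Lyapunov equation
\begin{equation}\label{lyap}
\frac{d}{dt}V_i(e_i)=-r_i .
\end{equation}
This is equation (9) of \cite{ZZYL}, and the stability analysis there applies it along the closed loop. It is a hypothesis in both papers; neither derives it from the control law.

Write $V_i(e_i)=\theta_i^\top\tanh(\bar e_i)+\varepsilon_i(e_i)$, with constant ideal weights $\theta_i$. Then $\nabla V_i=\Lambda_i\theta_i+\nabla\varepsilon_i$. The ideal control and the control built from the estimate $\hat\theta_i$ are
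\begin{equation}\label{ctrl}
u_i^\circ=-\tfrac12h_{ii}R_{ii}^{-1}g_i^\top(x_i)\nabla V_i,\qquad
\hat u_i=-\tfrac12h_{ii}R_{ii}^{-1}g_i^\top(x_i)\Lambda_i\hat\theta_i .
\end{equation}
The applied input $u_i$ is $\hat u_i$, possibly with a probing signal added. The estimate follows the gradient law
\begin{equation}\label{law}
\dot{\hat\theta}_i=-a_i\sigma_i(\sigma_i^\top\hat\theta_i+r_i),\qquad
\sigma_i=\Lambda_i^\top\dot e_i,\qquad a_i>0 .
\end{equation}

\section{Stability Analysis}\label{s4}
We first set out the assumptions and the bounds of \cite{ZZYL}. The weight error and the HJ residual are
\begin{equation}\label{res}
\tilde\theta_i=\hat\theta_i-\theta_i,\qquad \varepsilon_{HJ_i}=r_i+\theta_i^\top\sigma_i .
\end{equation}
Under (\ref{lyap}), the residual equals $-\nabla\varepsilon_i^\top\dot e_i$.

\begin{Asu}\label{A1}
For each $i$, there are positive constants such that, along the solutions,
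\begin{enumerate}
\item $\|\sigma_i\|<\sigma_{M_i}$ and $\|\theta_i\|<\theta_{M_i}$;
\item $|\varepsilon_{HJ_i}|<\bar\varepsilon_i$;
\item $\|\nabla\varepsilon_i\|<\varepsilon_{\Delta_i}$.
\end{enumerate}
\end{Asu}

This is Assumption 1 of \cite{ZZYL} without its lower bound on $\|\sigma_i\|$ and its bound on $\varepsilon_i$. The ultimate bounds stated in \cite{ZZYL} are
\begin{equation}\label{bounds}
b_{\tilde\theta_i}=\sqrt{\frac{F_i+\bar\varepsilon_i^2/(2a_i)}{q_i-a_i\sigma_{M_i}^2/2}},\qquad
b_{e_i}=\sqrt{\frac{F_i+\bar\varepsilon_i^2/(2a_i)}{2\Gamma_i\lambda_i-2(\bar N_i+1)}},
\end{equation}
where $F_i=\sum_jh_{ij}^2\|f(x_j)-f(x_0)\|^2$. Here $q_i$ denotes, as it does there, a constant such that
\begin{equation}\label{q}
0<q_i<\sigma_{M_i}^2,\qquad q_i\|\tilde\theta_i\|^2\le(\sigma_i^\top\tilde\theta_i)^2\quad\text{along the solutions},
\end{equation}
and $a_i$ and $\Gamma_i$ are chosen to make the denominators positive. Setting $F_i=0$ in (\ref{bounds}) gives positive constants $b^0_{\tilde\theta_i}\le b_{\tilde\theta_i}$ and $b^0_{e_i}\le b_{e_i}$. The following statement contains \cite[Theorem 3]{ZZYL}.

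\begin{Thm}\label{T1}
Let the system (\ref{plant}), with the controls (\ref{ctrl}) and the laws (\ref{law}), satisfy (\ref{lyap}) and Assumption \ref{A1}. Then the following hold for every $i$.
\begin{enumerate}
\item[(I)] $e_i$ and $x_i-x_0$ tend to zero uniformly. In particular, $x_0$ is CUUB, and $e_i$ is UUB with bound $b^0_{e_i}\le b_{e_i}$ for every $\Gamma_i>(\bar N_i+1)/\lambda_i$.
\item[(II)] $\tilde\theta_i$ is UUB. If $q_i$ satisfies (\ref{q}) and $a_i<2q_i/\sigma_{M_i}^2$, it is UUB with bound $b^0_{\tilde\theta_i}\le b_{\tilde\theta_i}$.
\item[(III)] If $b$ is an ultimate bound of $\tilde\theta_i$, then eventually
\[
\|\hat u_i-u_i^\circ\|\le\varepsilon_{u_i}:=\tfrac12h_{ii}\beta_i\|R_{ii}^{-1}\|\,(\sqrt{w_i}\,b+\varepsilon_{\Delta_i}).
\]
\end{enumerate}
\end{Thm}

\begin{IEEEproof}
Fix an agent and drop its index. By (\ref{cost}), (\ref{res}) and Assumption \ref{A1},
\begin{equation}\label{key}
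\lambda\|e\|^2\le r=\varepsilon_{HJ}-\theta^\top\sigma\le\rho:=\bar\varepsilon+\theta_M\sigma_M .
\end{equation}
So $e$ stays in the compact set $K=\{e\in\Omega:\lambda\|e\|^2\le\rho\}$. Put $\bar V=\max_KV$.

(I) Given $\mu>0$, choose $\nu>0$ such that $V<\mu$ when $\|e\|<\nu$. By (\ref{lyap}), $V$ never increases, and $\dot V\le-\lambda\nu^2$ while $V\ge\mu$. Hence $V<\mu$ for all $t\ge t_0+\bar V/(\lambda\nu^2)$. Thus $V$ tends to zero uniformly, and so does $e$, because $V$ is continuous and positive definite on $K$. This holds for all agents, so (\ref{err}) and Lemma \ref{L1} give the same for each $x_i-x_0$.

(II) For a constant vector $c$, put $z=\hat\theta-c$, $y=\sigma^\top z$ and $d=r+\sigma^\top c$. Then (\ref{law}) reads $\dot z=-a\sigma(y+d)$, so
\begin{equation}\label{energy}
\frac{d}{dt}\|z\|^2=-2ay(y+d)=a\,[\,d^2-y^2-(y+d)^2\,].
\end{equation}
For $c=0$ we have $d^2=r^2\le\rho r=-\rho\dot V$. Therefore $\|\hat\theta(t)\|^2\le\|\hat\theta(t_0)\|^2+a\rho\bar V$, and $\tilde\theta$ is UUB.

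For $c=\theta$ we have $d=\varepsilon_{HJ}$. Under (\ref{q}), identity (\ref{energy}) gives $\frac{d}{dt}\|\tilde\theta\|^2\le a(\bar\varepsilon^2-q\|\tilde\theta\|^2)$, so
\begin{equation}\label{decay}
\|\tilde\theta(t)\|^2\le\|\tilde\theta(t_0)\|^2\exp(-aq(t-t_0))+\bar\varepsilon^2/q .
\end{equation}
Since $0<a(2q-a\sigma_M^2)<a(2-a)q\le q$, we have
\begin{equation}\label{compare}
\frac{\bar\varepsilon^2}{q}<\frac{\bar\varepsilon^2}{a(2q-a\sigma_M^2)}=(b^0_{\tilde\theta})^2 .
\end{equation}
Hence $\|\tilde\theta\|\le b^0_{\tilde\theta}$ eventually.

(III) By (\ref{ctrl}), $\hat u-u^\circ=-\frac12h_{ii}R_{ii}^{-1}g^\top(\Lambda\tilde\theta-\nabla\varepsilon)$. Take norms and use $\|\Lambda\|\le\sqrt w$.
\end{IEEEproof}

\begin{Rem}
With $b=b^0_{\tilde\theta_i}$, the constant $\varepsilon_{u_i}$ is linear in the approximation errors $\bar\varepsilon_i$ and $\varepsilon_{\Delta_i}$, which is the sense in which it is small. Its value is not part of the theorem in \cite{ZZYL}. The expression found in the proof there uses $\|\Lambda_i\|\le1$, which holds for $w_i=1$ but can fail otherwise. For $w_i=1$, that expression follows from the last line of our proof, since $b+\varepsilon_{\Delta_i}\le\sqrt{2(b^2+\varepsilon_{\Delta_i}^2)}$.
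\end{Rem}

\begin{Rem}\label{R2}
The hypotheses of \cite{ZZYL} have a limitation. Suppose that $f$ is Lipschitz on a set containing the trajectories. Then (\ref{plant})--(\ref{cost}) and Lemma \ref{L1} give $\|\sigma_i\|^2\le C\sum_jr_j$ for a constant $C$, and the right side is integrable by (\ref{lyap}). So neither a positive lower bound on $\|\sigma_i\|$ nor PE can hold for all time, and (\ref{q}) can hold for all time only if $\tilde\theta_i=0$ outside a set of finite measure. This conflict between excitation and regulation is familiar in ADP \cite{SHK}.

Our proof does not exploit the conflict. Estimate (\ref{decay}) is valid on any interval $[t_0,t_1]$ on which (\ref{q}) holds, and no other step uses excitation. Part (I) of Theorem \ref{T2} below covers probing that never stops.
\end{Rem}

\section{Extension to Standard Persistent Excitation}\label{s5}
The matrix $\sigma_i\sigma_i^\top$ has rank at most one. For $m>1$, a lower bound on $\|\sigma_i\|$ therefore does not by itself supply a constant as in (\ref{q}). In this section, $q_i$ is instead the level in the usual PE condition
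\begin{equation}\label{pe}
\frac1{T_i}\int_t^{t+T_i}\sigma_i\sigma_i^\top\,ds\ \ge\ q_iI_m\qquad(t\ge t_0),
\end{equation}
where $q_i,T_i>0$. Assumption \ref{A1} again forces $q_i<\sigma_{M_i}^2$. Put $\kappa_i=q_i/(1+a_i^2\sigma_{M_i}^4T_i^2)$.

The next lemma is a classical type of estimate. Its proof combines (\ref{energy}) with the window argument of Narendra and Annaswamy \cite{NA}, which is reproduced in \cite{JALG}. A related estimate for critics appears in \cite{VL}, and decay rates of this form are studied in \cite{CMP}. We drop the agent index in the lemma and in the proofs.

\begin{Lem}\label{L2}
Let (\ref{law}), (\ref{pe}) and Assumption \ref{A1} hold, and let $z,y,d$ be as in (\ref{energy}). If $D>0$ and $\int_t^{t+T}d^2\,ds\le TD^2$ eventually, then $z$ is UUB with every bound greater than $D/\sqrt\kappa$.
\end{Lem}
\begin{IEEEproof}
Let $\|\cdot\|_2$ be the norm of $L^2[t,t+T]$. For $s$ in this interval, $\dot z=-a\sigma(y+d)$ gives
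\[
|\sigma(s)^\top z(t+T)|\le|y(s)|+a\sigma_M^2\sqrt T\,\|y+d\|_2 .
\]
By (\ref{pe}) and the Cauchy--Schwarz inequality,
\[
qT\|z(t+T)\|^2\le\big(\|y\|_2+a\sigma_M^2T\|y+d\|_2\big)^2\le\frac q\kappa\big(\|y\|_2^2+\|y+d\|_2^2\big).
\]
Integrating (\ref{energy}) now shows that, eventually,
\[
(1+a\kappa T)\|z(t+T)\|^2\le\|z(t)\|^2+aTD^2 .
\]
So any excess of $\|z\|^2$ over $D^2/\kappa$ is divided by at least $1+a\kappa T$ in each window. On an initial interval of fixed length, $z$ is uniformly bounded by (\ref{energy}), since $|d|\le\rho+\sigma_M\|c\|$. The claim follows.
\end{IEEEproof}

\begin{Thm}\label{T2}
Let the system (\ref{plant}), with the controls (\ref{ctrl}) and the laws (\ref{law}), satisfy (\ref{pe}) and Assumption \ref{A1}, the residual being defined by (\ref{res}). Put $\rho_i=\bar\varepsilon_i+\theta_{M_i}\sigma_{M_i}$.
\begin{enumerate}
\item[(I)] Whether or not (\ref{lyap}) holds, $\|e_i\|\le\sqrt{\rho_i/\lambda_i}$ for all $t\ge t_0$, $x_0$ is CUUB, and $\tilde\theta_i$ is UUB with every bound greater than $\bar\varepsilon_i/\sqrt{\kappa_i}$. Part (III) of Theorem \ref{T1} remains valid.
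\item[(II)] If (\ref{lyap}) holds and $a_i<2q_i/\sigma_{M_i}^2$, then $\tilde\theta_i$ is UUB with bound $b^0_{\tilde\theta_i}$. Thus Theorem \ref{T1} holds with (\ref{pe}) in place of (\ref{q}).
\end{enumerate}
\end{Thm}
\begin{IEEEproof}
(I) Neither (\ref{key}) nor the control estimate used (\ref{lyap}). CUUB follows from (\ref{key}), (\ref{err}) and Lemma \ref{L1}. For the weights, apply Lemma \ref{L2} with $c=\theta$ and $D=\bar\varepsilon$.

(II) We have $\int_t^{t+T}r^2\,ds\le\rho V(e(t))$, which tends to zero uniformly by Theorem \ref{T1}(I). Lemma \ref{L2}, with $c=0$ and arbitrarily small $D$, shows that $\hat\theta$ tends to zero uniformly. Also, (\ref{pe}) and (\ref{res}) give
\[
\sqrt{qT}\,\|\theta\|\le\|\sigma^\top\theta\|_2\le\sqrt T\,\bar\varepsilon+\|r\|_2
\]
on every window, so $\|\theta\|\le\bar\varepsilon/\sqrt q$. Since $\tilde\theta=\hat\theta-\theta$, inequality (\ref{compare}) finishes the proof.
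\end{IEEEproof}

\begin{Rem}
Part (II) is subject to the limitation in Remark \ref{R2}, and part (I) is not. Without (\ref{lyap}), however, $\bar\varepsilon_i$ has to cover the defect $r_i+\dot V_i$ as well as the approximation error, so it need not be small.
\end{Rem}

\section{Example}\label{s6}
This example shows that the hypotheses of Theorem \ref{T1}(I) and of Theorem \ref{T2}(I) can each be met, and that the bound $b_{e_i}$ really depends on (\ref{lyap}).

Take one scalar agent with $b_1=1$, $f(x)=-x$, $g=Q=R=1$ and $x_0=0$, so that $\dot e=-e+u$. On $\Omega=[-1,1]$, let $\bar e=e$, $\theta=0$ and $V=ke^2$ with $k=\sqrt2-1$. Once $e$ and $u$ are prescribed, (\ref{law}) is a linear equation for $\hat\theta$, and the probing signal $u-\hat u$ realizes the prescribed input. In both cases below, Assumption \ref{A1} holds with $\sigma_M=2$, $\theta_M=\varepsilon_\Delta=1$ and $\bar\varepsilon=4$.

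If $u=-ke$, then $\dot V=-(4-2\sqrt2)e^2=-r$, and Theorem \ref{T1} applies.

If $u=\sin t+\cos t$ and $e=\sin t$, then $\sigma=\cos t/\cosh^2(\sin t)$. This satisfies (\ref{pe}) with $T=\pi$ and $q=1/(2\cosh^4 1)$, so Theorem \ref{T2}(I) applies. Here $b_e^2\le(1+8/a)/(2\Gamma-2)<1$ for large $\Gamma$, while $|e|$ keeps returning to $1$. Hence (\ref{lyap}) cannot be omitted from Theorem \ref{T1}(I).

\section{Conclusion}
The stability theorem of \cite{ZZYL} has been proved, with its stated bounds, from one algebraic bound on the running cost and one energy identity. The proof uses the Lyapunov equation and the boundedness assumptions of that paper, and it needs excitation only for the explicit weight bound. Under standard PE, ultimate boundedness has also been obtained without the Lyapunov equation. As in \cite{ZZYL}, the bounds on the regressor and on the residual are assumed along the solutions; deriving them from the initial data has not been addressed.

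\end{document}
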